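# Sharp Limits of Memoryless Dual Adaptation in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Dual Adaptation (SDLA) computes its Lagrange multiplier from the return distribution of the current policy and keeps no dual state. We determine how accurate a rule of this kind can be. The setting is a finite constrained MDP with one constraint, entropy coefficient $\alpha>0$, cost returns in $[0,\bar C]$, and an optimal multiplier in $(0,L)$. Suppose the actor plays exact best responses and the rule is deterministic, time-invariant and capped at $L$. Then the bands of limiting costs that can be guaranteed over all instances and initializations have infimal log-odds width exactly $L\bar C/(2\alpha)$. A fixed penalty achieves $L\bar C/\alpha$, so unlimited feedback is worth one bisection step. For damped actors, continuous rules and budget $\bar C/2$, we find the optimal error up to a universal constant. With best-response actors, randomization removes the barrier. A lookup table for the mean cost, drawn once and combined with random restarts, is on each instance almost surely eventually feasible and within any prescribed reward gap. A variant has vanishing time-averaged error. We claim no rate for the randomized rules.

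**Index Terms:** Constrained Markov decision processes, lower bounds, memoryless feedback, randomization.

## 1 Introduction

Lagrangian methods for safe reinforcement learning usually carry the multiplier from one iteration to the next. Yu et al. [1] propose to recompute it from scratch. With $R$ and $C$ the reward and cost returns and $d$ the budget, their SDLA response is

$$
\operatorname*{arg\,min}_{0\le\lambda\le\lambda_{\max}}\ \tau\log\mathbb E_\pi e^{(R-\lambda C)/\tau}+\lambda(d-\mathbb E_\pi C)+\frac{\lambda^2}{2\beta}.\tag{1}
$$

They prove global convergence under a small-gain condition, which holds for small $\beta$ [1, Theorem 4.1]. For a large enough cap, they bound the equilibrium violation by $O(1/\beta)$ and the reward gap by $O(\beta)$ [1, Proposition 4.2]. Their exact optimality result matches $\beta$ to the unknown saddle point [1, Corollary 4.3].

One may hope that a better surrogate, or a value of $\beta$ read from the trajectories, would give convergence and accuracy together. We answer this question for *memoryless responses*, which are arbitrary maps from the current law of rewards and costs to a multiplier. Table 1 summarizes the answer.

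**Table 1.** Infimal log-odds width of the guaranteed cost band. The actor plays exact best responses, multipliers lie in $[0,L]$, and $X=L\bar C/\alpha$.

| Multiplier rule | Keeps dual state | Width |
|---|---|---|
| Bisection [2] | yes | $0$ |
| Fixed penalty | no | $X$ |
| SDLA, tuned in any way from the current law | no | at least $X/2$ |
| Best deterministic response | no | $X/2$ |
| Randomized response (almost surely, on each instance) | no | $0$ |

The paper has three contributions.

**Exact deterministic limit.** With a best-response actor, no deterministic response guarantees width below $X/2$ from every initialization. The response may be discontinuous and may use the joint law of all rewards and costs. A clipped log-odds rule attains every larger width. When $X\ge13$ and $d=\bar C/2$, every deterministic response can be held at a constant-order violation or reward gap, whatever its cap.

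**The value of damping.** Suppose the actor takes $K$ steps of weight $\omega$ per dual update, and $d=\bar C/2$. The optimal worst-case cost error of continuous responses is then $\Theta(\bar C\min\{1,\vartheta X\})$, where $\vartheta=1-(1-\omega)^K$.

**A randomized construction.** With a best-response actor, one random table attains any prescribed accuracy almost surely on each instance. It needs no small-gain condition, no parameter matching and no knowledge of $\alpha$. It locks the loop into a small oscillation whose position encodes the multiplier.

## 2 Preliminary

### 2.1 Constrained Markov Decision Process

We use the tabular setting of [1]. The CMDP is finite, with discount $\gamma\in(0,1)$ and an initial distribution $\rho$ of full support. Costs are scaled to $[0,1]$, so $\bar C=1/(1-\gamma)$ bounds the cost return. Rewards are nonnegative, and no common upper bound is imposed unless stated.

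Let $J^c(\pi)$ be the expected discounted cost and $d\in(0,\bar C)$ the budget. Let $J_\alpha(\pi)$ be the expected discounted reward plus $\alpha$ times the discounted entropy. Write

$$
\mathcal L_\alpha(\pi,\lambda)=J_\alpha(\pi)-\lambda[J^c(\pi)-d],\qquad B(\lambda)=\operatorname*{arg\,max}_\pi\mathcal L_\alpha(\pi,\lambda),\qquad \phi(\lambda)=J^c(B(\lambda)).
$$

Fix $\alpha,\gamma,d$ and $L>0$. An instance is *admissible* if $\phi(\lambda^\star)=d$ for some $\lambda^\star\in(0,L)$, as in [1, Corollary 4.3]. Then $B(\lambda^\star)$ is optimal among feasible policies, with value $J_\alpha^\star$. Optimality of $B(\lambda^\star)$ and of $B(\lambda)$ gives

$$
J_\alpha^\star-J_\alpha(\pi)\ge\lambda^\star[d-J^c(\pi)],\qquad J_\alpha^\star-J_\alpha(B(\lambda))\le\lambda[d-\phi(\lambda)].\tag{2}
$$

### 2.2 Related Methods

Methods that keep a dual state can reach the regularized optimum. Ying et al. [2] use bisection for one constraint, and Lu et al. [3] give last-iterate guarantees for dual descent without coverage assumptions. PID updates [4] also keep a dual state. Calvo-Fullana et al. [5] show that, without entropy, no fixed multiplier need single out an optimal policy. Here the right multiplier does so, and the difficulty is to find it and hold it.

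In linear control, proportional feedback with loop gain $G$ divides a constant error by $1+G$. A pure delay loop is stable only for $G<1$. This textbook calculation suggests our factor of two, and the internal model principle [6] is the classical statement that robust exact regulation needs an integrator. Neither gives a lower bound for discontinuous rules that see a joint distribution.

Jaggard et al. [7] prove an impossibility result for deterministic historyless dynamics in games. Doerr and Winzen [8] store information in the query point of a memory-restricted search. Our responses cannot read their previous query, and see only its image under an unknown map. Our random table borrows two older ideas: a monotone function whose slopes follow an absorbed random walk, as in Kahane [9], and random resetting until the loop settles, as in Ashby [10].

### 2.3 Cost Sensitivity in Log-Odds

Define the log-odds $\ell(c)=\log\frac{c}{\bar C-c}$ and the scaled multiplier $u=\lambda\bar C/\alpha$. The interval $[0,L]$ becomes $[0,X]$, with $X=L\bar C/\alpha$.

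**Lemma 2.1 (Sensitivity).** *On an admissible instance, $\phi$ is smooth and*

$$
0\le-\phi'\le\phi(\bar C-\phi)/\alpha .
$$

*Thus $\ell(\phi)$ is nonincreasing and 1-Lipschitz in $u$. Either $\phi'<0$ everywhere or $\phi\equiv d$.*

This is the Cramér–Rao inequality for a geometrically stopped trajectory. Bounds on $|\phi'|$ appear in [2], [3], but we need this form to obtain exact constants.

## 3 Memoryless Dual Adaptation

### 3.1 Responses and the Closed Loop

Let $\operatorname{Law}(\pi)$ be the law of the whole sequence of reward–cost pairs under $\pi$.

**Definition 3.1 (Response).** A *response* is a map $\Lambda$ from such laws to $[0,L]$. It may depend on $\alpha,\gamma,d,L$. It is *continuous* if it is continuous on the laws supported on each fixed finite set of sequences.

The rule (1) with $\lambda_{\max}=L$ is a continuous response. It is still a response if $\beta$ and $\tau$ are arbitrary functions of the current law.

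We keep the delayed timing of [1]. The policy $\pi_0$ has full support, $\lambda_0\in[0,L]$, and $\lambda_{t+1}=\Lambda(\operatorname{Law}(\pi_t))$. We consider two actors.

- The *exact actor* sets $\pi_{t+1}=B(\lambda_t)$. For it we put $\vartheta=1$.
- The *$(K,\omega)$ actor*, with $0<\omega\le1$, starts at $\pi_t$ and applies $K$ times the update $\pi'\propto\pi^{1-\omega}\exp(\omega Q^\pi_{\lambda_t}/\alpha)$. Here $Q^\pi_\lambda$ is the exact soft critic for the reward $r-\lambda c$. For it we put $\vartheta=1-(1-\omega)^K$.

Write $c_t=J^c(\pi_t)$. A *band* is an interval $[d_-,d_+]\subset(0,\bar C)$ containing $d$, and its *width* is $W=\ell(d_+)-\ell(d_-)$. A response *guarantees* the band if all limit points of $c_t$ lie in it, for every admissible instance and every initialization.

### 3.2 Instances That Hide the Optimal Multiplier

In a simple bandit, the joint law reveals the exchange rate between reward and cost. The next lemma uses a rare prize to conceal this rate while losing almost none of the sensitivity allowed by Lemma 2.1.

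Let $\operatorname{sig}(v)=1/(1+e^{-v})$. Fix $\iota>0$ with $4\iota<d/\bar C<1-4\iota$, and define $\bar v$ by $4\iota+(1-8\iota)\operatorname{sig}(\bar v)=d/\bar C$. A *profile* is a function

$$
h(v)=w_0+w_1\operatorname{sig}(\bar v+v),\qquad w_1>0,\quad w_0\ge4\iota,\quad w_0+w_1\le1-4\iota .
$$

The widest profile, with $w_0=4\iota$ and $w_1=1-8\iota$, is denoted $h_0$. It satisfies $h_0(0)=d/\bar C$.

**Lemma 3.2 (Indistinguishable instances).** *There are laws $\mu_\sigma(p)$, for $\sigma\in[0,X]$ and $p\in(4\iota,1-4\iota)$, supported on four fixed sequences and continuous in $(\sigma,p)$, with the following property. For each profile $h$ and each $\sigma\in[0,X]$ there is a family of CMDPs with five states and two actions, said to have type $(h,\sigma)$. Each member has full-support policies $\pi^v$, $v\in\mathbb R$, with $J^c(\pi^v)=\bar Ch(v)$ and $B(\lambda)=\pi^{\sigma-u}$. On these policies both actors act by*

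$$
v_{t+1}=(1-\vartheta)v_t+\vartheta(\sigma-u_t).\tag{3}
$$

*(a) One member has $\operatorname{Law}(\pi^v)=\mu_\sigma(h(v))$ for all $v$.*

*(b) For any $\sigma'\in[0,X]$ and any single $v$, some member has $\operatorname{Law}(\pi^v)=\mu_{\sigma'}(h(v))$.*

*If $d=\bar C/2$, all rewards lie in $[0,L/(\gamma\iota)]$.*

### 3.3 Random Lookup Tables

A *randomized response* draws a table once, independently of the instance, and may toss fresh coins at each step. The table is never updated.

A table that is constant on small cost cells cannot succeed through fixed points alone. If $\phi(\lambda)=d+\lambda^\star-\lambda$, a cell of length $\eta$ contains a fixed point only for a set of $\lambda^\star$ of measure $\eta$. A narrow band therefore serves only a small fraction of $(0,L)$. Cycles of length two escape this count.

**Lemma 3.3 (Cycles in a narrow interval).** *For $\Delta>0$ let $I=[d-2\Delta,d-\Delta)$. There is a random function $f:I\to[0,L]$, constant on the cells of a fixed equal partition of $I$, whose law depends only on $d,L,\Delta$, such that on every admissible instance with $\phi'<0$,*

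$$
\liminf_{\Delta\to0}\ \Pr\big[\phi(f(x))=x'\text{ and }\phi(f(x'))=x\text{ for some }x,x'\in I\big]>0 .
$$

*Proof sketch.* Take a monotone function whose slope performs a random walk as one zooms in. Near its crossing with $\phi^{-1}$, the loop alternates many times between contracting and expanding scales, and each alternation produces a two-cycle. Now assign each cell at random to one of about $L/\Delta$ multiplier ranges. There are so many cycles that, with constant probability, one has both cells assigned to the correct range. Appendix A.6 has the details.

## 4 Theoretical Guarantees

### 4.1 The Exact Deterministic Limit

**Theorem 4.1 (Feedback halves the width).** *Use the exact actor, and let $[d_-,d_+]$ be a band of width $W$.*

*(i) If $W<X/2$, no response guarantees the band. For every response there is an admissible instance with five states and two actions, and an initialization, such that $c_t$ takes at most two values, all outside the band.*

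*(ii) If $X/2<W\le X$, put $G=X/W-1\in[0,1)$ and $b=\ell(d)-\ell(d_-)$. The continuous response*

$$
u_{t+1}=\operatorname{clip}_{[0,X]}\big((1+G)b+G[\ell(c_t)-\ell(d)]\big)\tag{4}
$$

*guarantees the band. On every admissible instance, $|\lambda_t-\bar\lambda|\le G^{\lfloor t/2\rfloor}L$ for a unique equilibrium $\bar\lambda$.*

*(iii) Some constant response guarantees the band if and only if $W\ge X$.*

The lower bound has two steps. To avoid inaccurate fixed points, a response must be close to bang-bang just outside the band. Such a response can then be made to jump across the band forever.

For $d=\bar C/2$, the infimal worst-case value of $\limsup_t|c_t-d|$ is therefore

$$
\frac{\bar C}{2}\tanh\frac{L\bar C}{8\alpha},\qquad\text{against}\qquad\frac{\bar C}{2}\tanh\frac{L\bar C}{4\alpha}\quad\text{for a fixed penalty.}
$$

The first value is what a fixed penalty achieves once it is told which half of $(0,L)$ contains $\lambda^\star$. Since (4) reads only the mean cost, trajectory weighting gives no worst-case advantage.

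### 4.2 Feasibility and Reward Bounds

The exact constant uses prizes that grow as $W\to X/2$. A constant-order obstruction remains with bounded rewards and any cap.

**Proposition 4.2 (Violation or reward loss).** *Use the exact actor, with $d=\bar C/2$ and $X\ge13$. Allow the response and $\lambda_0$ to take any values in $[0,\infty)$. For every such response there is an admissible instance with rewards in $[0,32L/\gamma]$ and Slater margin at least $\bar C/4$, and an initialization, such that for every $t$,*

$$
c_t-d\ge\bar C/4\qquad\text{or}\qquad J_\alpha^\star-J_\alpha(\pi_t)\ge L\bar C/8 .
$$

Hence no choice of $(\beta,\tau,\lambda_{\max})$, fixed or computed from the current law, makes SDLA both globally convergent and accurate on this class. By (3), this proposition and Theorem 4.1(i) also hold for soft policy improvement ($\omega=1$) with any number of inner steps.

### 4.3 Damped Actors

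A damped actor averages past multipliers, which supplies some of the memory that the response lacks.

**Theorem 4.3 (Optimal error under damping).** *Use the $(K,\omega)$ actor, with $d=\bar C/2$.*

*(i) For every continuous response there is an admissible instance and an initialization such that*

$$
|c_t-d|\ge\frac{\bar C}{600}\tanh\frac{\vartheta X}{64}\qquad\text{for all }t.
$$

*(ii) For some continuous response, $(\pi_t,\lambda_t)$ converges on every admissible instance from every initialization, and $\lim_t|c_t-d|\le\bar C\min\{1/2,\,2\vartheta X\}$.*

Small error thus requires a proportionally small actor weight. Part (i) perturbs a bang-bang oscillation using Brouwer's theorem, and part (ii) uses a clipped linear response.

### 4.4 Optimality through Randomization

**Theorem 4.4 (Accuracy without dual state).** *Use the exact actor. There are randomized responses that read only $c_t$ and have the following properties, with probability one, for each admissible instance and each initialization.*

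*(i) For $0<\varepsilon<d$, a response whose law depends only on $d,L,\varepsilon$ satisfies, for all large $t$,*

$$
d-\varepsilon\le c_t\le d,\qquad J_\alpha^\star-J_\alpha(\pi_t)\le L\varepsilon .
$$

*(ii) A response whose law depends only on $d,L$ satisfies*

$$
\frac1t\sum_{i=1}^{t}\Big(|c_i-d|+|J_\alpha(\pi_i)-J_\alpha^\star|\Big)\to0 .
$$

The proof places independent tables from Lemma 3.3 on intervals that approach $d$ from below. Whenever the cost misses these intervals, the multiplier is redrawn uniformly.

## 5 Conclusion

With best-response actors, the tension between convergence and accuracy in [1] belongs to every deterministic rule that sees only the current reward–cost law. For continuous rules, damping reduces the error in proportion to the actor weight. Randomization removes the barrier for best-response actors.

The lower bounds concern population laws and worst-case initializations, and they do not bear on the experiments in [1]. The random tables are extremely fine and are not proposed for practical use. Their exceptional null set may depend on the instance, and we do not know whether one fixed table with restarts works for all instances. We also do not know whether Theorem 4.3(i) holds without continuity.

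## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

The soft Bellman operator is a smooth contraction, so the implicit function theorem makes the optimal soft critic $Q^\star_\lambda$ smooth in $\lambda$. Let $Q^c$ and $A$ be the cost critic and cost advantage of $B(\lambda)$. Differentiating the Bellman equation gives $\partial_\lambda Q^\star_\lambda=-Q^c$, and hence $\partial_\lambda\log B(\lambda)=-A/\alpha$. With $A_j=A(s_j,a_j)$, the policy gradient formula yields

$$
\phi'=-S/\alpha,\qquad S=\sum_{j\ge0}\gamma^j\,\mathbb EA_j^2 .
$$

Let $T$ be independent of the trajectory, with $\Pr(T\ge j)=\gamma^j$. Put $Y=\bar Cc(s_T,a_T)$ and $Z=\sum_{j\le T}A_j$. Then $Y\in[0,\bar C]$ and $\mathbb EY=\phi$. The $A_j$ are martingale differences, so $\mathbb EZ=0$ and $\mathbb EZ^2=S$. Moreover,

$$
\mathbb E[YZ]=\sum_j\gamma^j\,\mathbb E[A_jQ^c(s_j,a_j)]=S .
$$

Cauchy–Schwarz gives $S\le\operatorname{Var}Y\le\phi(\bar C-\phi)$.

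Every $B(\lambda)$ has full support and $0<d<\bar C$, so $0<\phi<\bar C$. The Lipschitz claim now follows from $\ell'(c)=\bar C/[c(\bar C-c)]$. If $S=0$ at some $\lambda$, full support forces $A\equiv0$. All policies then have the same cost, and $\phi\equiv d$. ∎

### A.2 Proof of Lemma 3.2

Set

$$
r_{\mathsf s}=\frac{\alpha|\bar v|}{\bar C},\qquad r_{\mathsf p}=\frac{\alpha(X+2|\bar v|)}{\gamma\iota\bar C},\qquad g(\sigma)=\iota\,\frac{\sigma+\bar v+|\bar v|}{X+2|\bar v|}\in[0,\iota].
$$

The members of type $(h,\sigma)$ are indexed by $y\in(\iota,3\iota)$ and defined by the table below. The two actions differ only at state $\mathsf o$.

| State and action | (Reward, cost) | Next state | Initial mass |
|---|---|---|---|
| $\mathsf o$, action 0 | $(r_{\mathsf s},0)$ | $\mathsf s$ | $w_1$ for state $\mathsf o$ |
| $\mathsf o$, action 1 | $(0,1)$ | $\mathsf p$ with probability $g(\sigma)$, otherwise $\mathsf n$ | |
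| $\mathsf s$ (safe) | $(r_{\mathsf s},0)$ | $\mathsf s$ | $1-w_0-w_1$ |
| $\mathsf n$ (no prize) | $(0,1)$ | $\mathsf n$ | $w_0-\iota-y$ |
| $\mathsf w$ (wait) | $(0,1)$ | $\mathsf p$ | $y$ |
| $\mathsf p$ (prize) | $(r_{\mathsf p},1)$ | $\mathsf p$ | $\iota$ |

All initial masses are positive. Let $\pi^v$ take action 1 at $\mathsf o$ with probability $\operatorname{sig}(\bar v+v)$ and be uniform elsewhere. Then $J^c(\pi^v)=\bar Ch(v)$.

**Actor.** Both actors keep the policy uniform away from $\mathsf o$. At $\mathsf o$ the future entropy terms cancel, so

$$
Q_\lambda^{\pi^v}(\mathsf o,1)-Q_\lambda^{\pi^v}(\mathsf o,0)=\bar C\big(\gamma g(\sigma)r_{\mathsf p}-r_{\mathsf s}-\lambda\big)=\alpha(\bar v+\sigma-u).
$$

This gives $B(\lambda)=\pi^{\sigma-u}$. One inner step sends $v$ to $(1-\omega)v+\omega(\sigma-u)$, which proves (3).

**Observations.** Four reward–cost sequences can occur: always safe, prize from time 0, prize from time 1, and cost with no prize. With $p=h(v)$, their probabilities are

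$$
1-p,\qquad\iota,\qquad z=y+g(\sigma)(p-w_0),\qquad p-\iota-z .
$$

Define $\mu_\sigma(p)$ by these four probabilities with $z=2\iota+g(\sigma)p$. Part (a) follows by taking $y=2\iota+g(\sigma)w_0$. Part (b) follows by taking $y=2\iota+g(\sigma')p-g(\sigma)(p-w_0)$. Both choices lie in $(\iota,3\iota)$.

If $d=\bar C/2$, then $\bar v=0$, so $r_{\mathsf s}=0$ and $r_{\mathsf p}=L/(\gamma\iota)$. ∎

### A.3 Proof of Theorem 4.1

Write $U=\bar C\Lambda/\alpha$ for the scaled response. On an instance of type $(h,\sigma)$, the scaled optimal multiplier $u^\star$ solves $h(\sigma-u^\star)=d/\bar C$. In particular, $u^\star=\sigma$ when $h(0)=d/\bar C$. We use three facts here and below.

**(F) Fixed points.** If $u=U(\mu_{\sigma'}(p))$ and $h(\sigma-u)=p$, then some instance of type $(h,\sigma)$ has a constant orbit of cost $\bar Cp$ under either actor. To see this, apply Lemma 3.2(b) at $v=\sigma-u$ and start from $(\pi^v,u)$.

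**(C) Cycles.** If $u_\pm=U(\mu_\sigma(p_\pm))$ and $h(\sigma-u_\mp)=p_\pm$, then under the exact actor some instance of type $(h,\sigma)$ has an orbit with all costs in $\{\bar Cp_-,\bar Cp_+\}$. To see this, use Lemma 3.2(a) and start from $(\pi^{\sigma-u_-},u_-)$. By induction, every multiplier is $u_-$ or $u_+$.

**(I) Interpolation.** If $h_0(v_1)\le p_1<p_2\le h_0(v_2)$, then some profile $h$, an affine image of $h_0$, has $h(v_i)=p_i$. Indeed, let $M$ be the affine map with $M(h_0(v_i))=p_i$. Its slope lies in $(0,1]$. So $M(x)-x$ is nonincreasing, and it is nonnegative at $h_0(v_1)$ and nonpositive at $h_0(v_2)$. Hence $M$ maps $[4\iota,1-4\iota]$ into itself, and $M\circ h_0$ is a profile.

**Part (i).** Choose $p_-<d_-/\bar C$ and $p_+>d_+/\bar C$ in $(0,1)$ whose log-odds differ by less than $X/2$. For small enough $\iota$ we can write $p_+=h_0(a)$ and $p_-=h_0(-b)$, with $a,b>0$ and $a+b<X/2$. Let $u_\pm=U(\mu_{X/2}(p_\pm))$.

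1. If $u_+<X-a$, apply (F) with $h_0$ and $\sigma=u_++a\in(0,X)$. The cost stays at $\bar Cp_+$.
2. If $u_->b$, apply (F) with $h_0$ and $\sigma=u_--b\in(0,X)$. The cost stays at $\bar Cp_-$.
3. Otherwise $X/2-u_->a$ and $X/2-u_+<-b$. By (I), some profile has $h(X/2-u_\mp)=p_\pm$, and (C) applies. The instance is admissible because $0\le u_-<u^\star<u_+\le X$.

**Part (ii).** Put $a=\ell(d_+)-\ell(d)$, so that $a+b=W$. Let $x(u)=\ell(\phi(\lambda))-\ell(d)$. By Lemma 2.1, the map $u_t\mapsto u_{t+2}$ is a $G$-contraction of $[0,X]$. Both parity subsequences therefore converge to its fixed point $\bar u$ at the stated rate.

The right side of (4) is nondecreasing in $x$. It equals $X-a$ at $x=a$, and it equals $b$ at $x=-b$. If $x(\bar u)>a$, then $\bar u\ge X-a$, and Lemma 2.1 gives $x(\bar u)\le u^\star-\bar u<a$. If $x(\bar u)<-b$, then $\bar u\le b$, and Lemma 2.1 gives $-x(\bar u)\le\bar u-u^\star<b$. Both are contradictions, so the limiting cost lies in the band.

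**Part (iii).** At $W=X$ the response (4) is constant, and every wider band contains a band of width $X$. If $W<X$, repeat the construction in part (i) with $a+b<X$. A constant response has $u_+=u_-$, so case 1 or case 2 occurs. ∎

### A.4 Proof of Proposition 4.2

Take $\iota=1/32$ and $a=\log5<X/8$. Then $p_+=h_0(a)=3/4$ and $p_-=h_0(-a)=1/4$. Let $u_\pm=U(\mu_{3X/4}(p_\pm))$.

1. If $u_+<X-a$, then (F) with $h_0$ and $\sigma=u_++a$ gives a constant violation of $\bar C/4$.
2. If $u_-\ge X/2+a$, then (I) gives a profile with $h(X/2-u_-)=1/4$ and $h(0)=1/2$. Now (F) with $\sigma=X/2$ gives constant cost $\bar C/4$, and $u^\star=X/2$.
3. Otherwise $3X/4-u_->a$ and $3X/4-u_+<-a$. By (I) and (C) with $\sigma=3X/4$, there is an orbit with costs in $\{\bar C/4,3\bar C/4\}$. Since $h$ is affine in $h_0$, the value $h_0(3X/4-u^\star)$ is the midpoint of a number in $(3/4,7/8)$ and a number in $(1/8,1/4)$. Hence $|3X/4-u^\star|<a$, and $X/2<u^\star<X$.

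The cost $\bar C/4$ occurs only when $\lambda^\star\ge L/2$, and then (2) gives a reward gap of at least $L\bar C/8$. Each profile used takes the value $1/4$, which gives the Slater margin. Lemma 3.2 gives the reward range. ∎

### A.5 Proof of Theorem 4.3

**Part (i): reduction to a nearly bang-bang response.** Take $\iota=1/32$, so that $h_0(v)=\frac12+\frac38\tanh\frac v2$. Define the profile

$$
h(v)=\tfrac12+\tfrac{3}{1600}\tanh\tfrac v2
$$

and the interval $V=[\vartheta X/32,X]$. It suffices to find an orbit whose costs all have the form $\bar Ch(v)$ with $|v|\in V$.

For $v\in V$, concavity of $\tanh$ gives $h(\pm v)=h_0(\pm v')$ with $0<v'\le X/200$. Suppose that $u=U(\mu_{\sigma'}(h(v)))<X-X/200$ for some $\sigma'$ and some $v\in V$. Then (F) with $h_0$ and $\sigma=u+v'\in(0,X)$ finishes the proof. If instead $u=U(\mu_{\sigma'}(h(-v)))>X/200$, use $\sigma=u-v'$. We may therefore assume that

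$$
U(\mu_{\sigma'}(h(v)))\ge X-\frac X{200},\qquad U(\mu_{\sigma'}(h(-v)))\le\frac X{200}\qquad(v\in V,\ \sigma'\in[0,X]).\tag{5}
$$

**Part (i): a periodic orbit.** Let $n=2$ if $\vartheta\ge1/4$, and $n=3$ otherwise. For a $2n$-periodic real sequence $u$, let $\sigma(u)$ be its mean. Let $v(u)$ be the unique periodic solution of (3) with $\sigma=\sigma(u)$.

The sequence $v(u)$ is linear in $u$ and has mean zero. Each entry is a convex combination of the numbers $\sigma(u)-u_t$, so consecutive entries differ by at most $2\vartheta\|u\|_\infty$. Any two indices are at cyclic distance at most 3, and hence

$$
\|v(u)\|_\infty\le6\vartheta\|u\|_\infty.\tag{6}
$$

Let $u^0_t=0$ for $0\le t<n$ and $u^0_t=X$ for $n\le t<2n$. Then $v_{t+n}(u^0)=-v_t(u^0)$. Put $\kappa=1-\vartheta$. In units of $\vartheta X/[2(1+\kappa^n)]$, the first $n$ entries of $v(u^0)$ are

$$
(-1-\kappa,\ 1-\kappa)\quad\text{if }n=2,\qquad(-1-\kappa-\kappa^2,\ 1-\kappa-\kappa^2,\ 1+\kappa-\kappa^2)\quad\text{if }n=3 .
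$$

By the choice of $n$, only the last entry is positive, and each has modulus at least $1/4$. Thus $|v_t(u^0)|\ge\vartheta X/16$, and $v_t(u^0)>0$ exactly when $u^0_{t+1}=X$.

Let $\mathcal U$ be the box of $2n$-periodic sequences with entries in $[0,X]$ and $\|u-u^0\|_\infty\le X/200$. For $u\in\mathcal U$, inequality (6) gives $\|v(u)-v(u^0)\|_\infty<\vartheta X/32$. So $v_t(u)$ has the sign of $v_t(u^0)$, and $|v_t(u)|\in V$. By (5), the continuous map

$$
u\mapsto u',\qquad u'_{t+1}=U\big(\mu_{\sigma(u)}(h(v_t(u)))\big),
$$

sends $\mathcal U$ into itself. Brouwer's theorem gives a fixed point. This is a periodic orbit on the instance of Lemma 3.2(a) of type $(h,\sigma(u))$, which is admissible because $u^\star=\sigma(u)\in(0,X)$.

**Part (ii): quoted facts.** We use two results on the actor. First, by [11, Lemma 1], one inner step satisfies

$$
\mathcal L_\alpha(\pi',\lambda)-\mathcal L_\alpha(\pi,\lambda)\ge\frac{\alpha(1-\omega)}{\omega}\,\mathbb E_{\pi'}\sum_{j\ge0}\gamma^j\,\mathrm{KL}\big(\pi'(\cdot\mid s_j)\,\|\,\pi(\cdot\mid s_j)\big).\tag{7}
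$$

Second, consider $m$ consecutive inner steps whose critics are within $\xi$, in sup norm, of the critics for a fixed $\lambda\in[0,L]$. The resulting policy satisfies

$$
\|\pi-B(\lambda)\|_F\le A_0\,[1-(1-\gamma)\omega]^{m-1}+A_1\xi,\tag{8}
$$

where $A_0,A_1$ are uniform along the run. This is [11, Theorem 2], in the form derived in [1, Appendix B].

**Part (ii): the response.** The bound $\bar C/2$ is trivial. If $K\omega>1/2$, then $\vartheta>1/3$, and we use the constant response $L/2$. The policy converges by (8), and Lemma 2.1 bounds the limiting error by $\bar CX/8\le2\vartheta X\bar C$.

Now let $K\omega\le1/2$, so that $K\omega\le2\vartheta$. Use

$$
\Lambda(c)=\operatorname{clip}_{[0,L]}\big(L/2+G(c-d)\big),\qquad G=\frac{\alpha}{2K\omega\bar C^2}.
$$

The continuous nonincreasing map $\Lambda\circ\phi$ has a unique fixed point $\bar\lambda$. It is interior because $\phi(0)\ge d\ge\phi(L)$. Hence $|\phi(\bar\lambda)-d|\le L/(2G)=K\omega X\bar C\le2\vartheta X\bar C$.

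**Part (ii): convergence.** The expectation in (7) is the KL divergence between the two trajectory laws stopped at the time $T$ of Appendix A.1. By Pinsker's inequality it is at least $2[J^c(\pi')-J^c(\pi)]^2/\bar C^2$. Put $y_t=c_{t+1}-c_t$. Summing (7) over the $K$ inner steps, and using $\omega\le1/2$ and Cauchy–Schwarz, gives

$$
J_\alpha(\pi_{t+1})-J_\alpha(\pi_t)\ge\lambda_ty_t+2Gy_t^2 .
$$

Let $\Phi'=\Lambda$. For $t\ge1$ we have $|\Lambda(c_t)-\lambda_t|\le G|y_{t-1}|$, so

$$
\Phi(c_{t+1})-\Phi(c_t)\le\lambda_ty_t+Gy_t^2+\tfrac G2y_{t-1}^2 .
$$

The bounded sequence $J_\alpha(\pi_t)-\Phi(c_t)$ therefore has increments at least $Gy_t^2-\frac G2y_{t-1}^2$. Thus $\sum_ty_t^2<\infty$, and $\lambda_{t+1}-\lambda_t\to0$.

Apply (8) to the $k$ outer steps starting at $t$, with $\lambda=\lambda_t$ and $\xi=\bar C\max_{i<k}|\lambda_{t+i}-\lambda_t|$. Let $t\to\infty$ and then $k\to\infty$. By continuity of $B$, this shows that $\pi_t-B(\lambda_t)\to0$. Every limit point of $\lambda_t$ is then a fixed point of $\Lambda\circ\phi$, so $(\pi_t,\lambda_t)\to(B(\bar\lambda),\bar\lambda)$. ∎

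### A.6 Proof of Lemma 3.3

**Construction.** Put $N=\lceil L/\Delta\rceil$ and $\nu=N^{-3}$. Choose $n$ so that simple random walk on $\nu\mathbb Z$, started at 1, hits 0 within $n$ steps with probability at least $1-\nu$. Let

$$
D=10(n+1)N^3,\qquad\delta_j=\nu\Delta D^{-j}.
$$

The *level-$j$ pieces* partition $I$ into half-open intervals of length $\delta_j$. The *cells* are the pieces of level $n+2$.

Start from $F_0(x)=x-(d-2\Delta)$, and obtain $F_{j+1}$ from $F_j$ as follows. On each level-$j$ piece where $F_j$ has slope $m>0$, keep the endpoint values and use the slopes $m+\nu$ and $m-\nu$ alternately on its $D$ subpieces. Leave flat pieces unchanged.

The function $F=F_n$ is continuous and nondecreasing, with values in $[0,\Delta]$. Let $\widehat F$ be constant on each cell and equal to $F$ at the cell's left endpoint. We have $|F_{j+1}-F_j|\le\nu\delta_{j+1}$ and $|\widehat F-F|\le(1+n\nu)\delta_{n+2}\le\nu\delta_{n+1}$. Therefore

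$$
|F-F_j|\le2\nu\delta_{j+1},\qquad|\widehat F-F_j|\le2\nu\delta_{j+1}\qquad(0\le j\le n).\tag{9}
$$

Draw $\Theta$ uniformly from $[0,\Delta)$. Give each cell an independent uniform label in $\{0,\dots,N-1\}$, independent of $\Theta$. On a cell with label $i$, set

$$
f=\min\{L,\ \widehat F+\Theta+i\Delta\}.
$$

Fix the instance. Let $\psi=\phi^{-1}$ near $d$, and put $m^\star=-\psi'(d)>0$. All statements below hold for sufficiently small $\Delta$.

**Step 1: many points have oscillating slopes.** On a level-0 piece, $\psi'$ varies by $O(\nu\Delta)\le\nu$. So for each such piece there are $m_-\in\nu\mathbb Z$ and $m_+=m_-+4\nu$ with

$$
m_-+\nu\le-\psi'\le m_+-\nu\quad\text{on the piece.}\tag{10}
$$

These numbers tend to $m^\star$ uniformly over the pieces. Let $m_j(x)$ be the slope of $F_j$ on the level-$j$ piece containing $x$, and put $z_j=5\delta_{j+1}$. Call $x$ *good* if both of the following hold.

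- For every $j\le n$, the interval $[x-z_j,x+z_j]$ lies in one level-$j$ piece.
- There are indices $j_1<j_1'<\dots<j_{N^2}<j'_{N^2}\le n$ with $m_{j_k}(x)=m_-$ and $m_{j'_k}(x)=m_+$.

Take $x$ uniform on a level-0 piece. The first condition fails with probability at most $10(n+1)/D=\nu$.

The sequence $m_j(x)$ is simple random walk on $\nu\mathbb Z$, started at 1 and absorbed at 0. Run for unlimited time, this walk reaches $m_-$ with probability $\min\{1,1/m_-\}$. From $m_-$ it reaches $m_+$ with probability $m_-/m_+$, and from $m_+$ it returns to $m_-$ almost surely. By the choice of $n$, the second condition therefore holds with probability at least

$$
\min\{1,1/m_-\}\,(1-4\nu/m_+)^{N^2}-\nu .
$$

Since $\nu N^2\to0$, the set $E$ of good points has measure $|E|\ge\frac12\min\{1,1/m^\star\}\Delta$.

**Step 2: some shift crosses at a good point.** The function $O=\psi-F$ is continuous, piecewise smooth and strictly decreasing, with $|O'|\ge m^\star/2$. Hence $|O(E)|\ge m^\star|E|/2$.

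The interval $O(I)$ lies in $(0,L)\subset[0,N\Delta)$ and has length at most $(1+2m^\star)\Delta$. Reduction modulo $\Delta$ is at most $(2+2m^\star)$-to-one on it. So, with probability at least

$$
\frac{m^\star|E|}{4(1+m^\star)\Delta}\ge\frac{\min\{m^\star,1\}}{8(1+m^\star)},\tag{11}
$$

there are a label $i$ and a good point $x$ with $O(x)=\Theta+i\Delta$. Condition on such a value of $\Theta$, and fix $i$ and $x$.

**Step 3: this shift has $N^2$ cycles.** Put $\widehat f=\widehat F+\Theta+i\Delta$ and $\Psi=\phi\circ\widehat f$ on $I$. The values of $\widehat f$ are within $\Delta$ of $\psi(x)$, so they lie in $(0,L)$. The map $\Psi$ is nonincreasing and has finite range. By (9),

$$
\big|\widehat f(x\pm z_j)-\psi(x)\mp m_j(x)z_j\big|\le4\nu\delta_{j+1}<\nu z_j .
$$

By (10), $\psi(x\mp z_j)-\psi(x)=\pm\widetilde mz_j$ for some $\widetilde m\in[m_-+\nu,m_+-\nu]$, which may depend on the sign. Compare these two expressions and apply the strictly decreasing map $\phi$. This gives

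$$
\begin{aligned}
m_j(x)=m_-&\ \Longrightarrow\ \Psi(x+z_j)>x-z_j\ \text{ and }\ \Psi(x-z_j)<x+z_j,\\
m_j(x)=m_+&\ \Longrightarrow\ \Psi(x+z_j)<x-z_j\ \text{ and }\ \Psi(x-z_j)>x+z_j .
\end{aligned}
$$

For each $k\le N^2$, monotonicity now shows that $\Psi$ maps each of the intervals

$$
[x+z_{j'_k},\,x+z_{j_k}],\qquad[x-z_{j_k},\,x-z_{j'_k}]
$$

into the other. Thus $\Psi\circ\Psi$ is a nondecreasing self-map of the first interval with finite range, and it has a fixed point. This gives a two-cycle of $\Psi$ for each $k$. The $2N^2$ intervals are separated by at least $z_n>\delta_{n+2}$, so the cycles occupy $2N^2$ distinct cells.

**Step 4: one cycle survives the labelling.** A cycle of $\Psi$ is a cycle of $\phi\circ f$ whenever both of its cells have label $i$. These $N^2$ events are independent, and each has probability $N^{-2}$. At least one occurs with probability at least $1-1/e$. Together with (11), this proves the lemma. ∎

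### A.7 Proof of Theorem 4.4

By (2), $|J_\alpha(\pi_t)-J_\alpha^\star|\le L|c_t-d|$ for $t\ge1$, so it suffices to control the costs. The case $\phi\equiv d$ is immediate. By Lemma 2.1 we may assume $\phi'<0$.

For $k\ge1$ let $\Delta_k=2^{-k}\varepsilon$. The intervals $I_k=[d-2\Delta_k,d-\Delta_k)$ partition $[d-\varepsilon,d)$. Draw independent tables $f_k$ on $I_k$ from Lemma 3.3, and let $\eta_k$ be their cell lengths. By the second Borel–Cantelli lemma, almost surely infinitely many tables contain a two-cycle.

Condition on such tables. Let $\mathcal K$ be the infinite set of $k$ for which $f_k$ has a two-cycle and $I_k\subset\phi((0,L))$. For each $k\in\mathcal K$, mark one cell of such a cycle.

A *restart* outputs a fresh uniform multiplier in $[0,L]$. Since $|\phi'|\le\bar C^2/(4\alpha)$, a restart sends the cost into the marked cell of $I_k$ with probability at least $q\eta_k$, where $q=4\alpha/(L\bar C^2)$. Because of the delay, the even and odd iterates form two copies of the same Markov chain. We treat each separately.

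**Part (i).** The response outputs $f_k(c)$ for $c\in I_k$ and restarts otherwise. A chain that enters a marked cell follows the corresponding cycle from the next step onward, and never restarts again. Each restart leads to this event with a fixed positive probability. Almost surely there are only finitely many restarts, and after the last one every cost lies in $[d-\varepsilon,d)$.

**Part (ii).** Take $\varepsilon=\frac12\min\{d,1\}$, so that $\eta_k<1$. Modify the response so that on $I_k$ it restarts with probability $\eta_k$.

The times between successive restarts are independent and identically distributed, and possibly infinite. After entering the marked cell of $I_k$, the chain waits $1/\eta_k$ steps on average before restarting. The mean time between restarts is therefore at least

$$
\sum_{k\in\mathcal K}q\eta_k\cdot\frac1{\eta_k}=\infty .
$$

By the strong law of large numbers, the first $t$ steps almost surely contain $o(t)$ restarts.

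Fix $k_0$. Each step with cost outside $\bigcup_{k>k_0}I_k$ causes a restart with conditional probability at least $\min_{k\le k_0}\eta_k>0$. By the strong law for bounded martingale differences, the number of such steps is also $o(t)$. All other steps have $|c_i-d|\le\Delta_{k_0}$. Costs are bounded, so

$$
\limsup_{t\to\infty}\frac1t\sum_{i=1}^t|c_i-d|\le\Delta_{k_0}.
$$

Letting $k_0\to\infty$ completes the proof. ∎
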